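# Validation of Arbitrary Binary Classifiers on Noisy or Weakly Learnable Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that the out-of-sample error rate of a binary classifier, trained by any algorithm on all $n$ labeled examples, can be estimated from those examples and some unlabeled inputs, provided that the Bayes error rate is positive or a given baseline classifier beats a fair coin. No stability, locality, or capacity condition is needed. If either condition holds with margin $\tau$, then $m^2$ unlabeled inputs give mean squared error $O(1/(\tau\sqrt{\ln\ln m}))$ at every sample size $n\ge m$. The baseline may be trained on $n-m$ of the examples. This estimate retrains the algorithm a very large number of times and is not practical. A second estimate, for problems with noise rate at least $\tau$ at every input, achieves mean squared error $O((n\tau)^{-1/4})$ with $O(\sqrt{n\tau})$ retrainings. Lower bounds show that some condition on the problem is necessary, that unlabeled inputs are necessary, and that Gaussian-style bounds are impossible at this level of generality.

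**Index Terms:** Error bounds, Learning curves, Machine learning, Statistical learning, Unlabeled data

## I. INTRODUCTION

A labeled sample has two jobs: to train a classifier, and to tell us how often that classifier will be wrong. Reserving a test set for the second job takes examples away from the first. Bax, Weng, and Tian [1] ask that every example do both jobs, and they show how to arrange this for $k$-nearest neighbor ($k$-nn) classifiers. This paper asks when it can be arranged for all learning algorithms.

The standard approach withholds a few examples, validates the *holdout classifier* trained on the rest, and then accounts for its disagreement with the *full classifier* trained on everything. Devroye and Wagner [2] use this approach for $k$-nn classifiers. Bax [3] improves it with two withheld sets, each of which measures the effect of withholding the other. Inclusion and exclusion over $r$ sets gives expected bound range $O(n^{-r/(2r+1)})$, and a later refinement gives $O(\sqrt{(k+\ln n)/n})$ [1]. For other algorithms, unlabeled inputs can measure the disagreement [4], [5].

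All of these methods rely on the classifier changing little when examples are withheld. So do the usual guarantees for cross-validation [6], [7]. Other methods that use unlabeled inputs assume that the algorithm is calibrated [8], or place conditions on how it fits random labels [9].

Without such assumptions there are impossibility results. Gastpar, Nachum, Shafer, and Weinberger [10], [11] give noiseless problems, such as learning linear functions over a finite field, on which no function of the training set estimates the error rate. Luo and Barber [12] prove limits on black-box tests for a different target, the error rate averaged over training sets.

We show that, for binary labels and with unlabeled inputs, the obstruction is very narrow. It requires a problem with no noise on which the baseline is also no better than a coin. A positive Bayes error rate removes it, even if the noise is confined to an unknown region. Unequal class frequencies remove it. So does a holdout classifier with error rate 49%, *however much it disagrees with the full classifier*. The holdout classifier's advantage can be checked from data, so we obtain a probably approximately correct (PAC) bound that is valid for every algorithm and every distribution.

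Here is the idea. By the minimax theorem, we may assume that the distribution is drawn from a known prior. If the error rate is uncertain after $n$ examples, then the next few labels are informative, so the Bayesian learning curve drops sharply near $n$. A drop can be tied to a particular sample size only if every example contributes the same amount of evidence. Otherwise its location would fluctuate with the sample. With two labels, equal evidence forces the drop to go all the way from coin flipping to perfect prediction. Noise excludes the end of this drop, and a useful baseline excludes its beginning. To prove the claim about equal evidence, we apply two-set inclusion and exclusion, as in [1], [3], to the Bayesian log likelihood instead of the classifier.

Several ingredients come from elsewhere. The link between estimability and posterior variance appears in [11]. Telescoping the information along a learning curve is standard [13], [14]. The principle that a sharp threshold requires constant information density is familiar from channel dispersion [15]. Our choice of scale follows the entropy increment proof of the regularity lemma [16]. The second estimate combines the idea of sample amplification [17] with updates like those used for multicalibration [18].

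Section II sets notation. Section III states the upper bounds and proves them. Section IV proves lower bounds, and Section V lists open questions.

## II. DEFINITIONS, NOTATION, AND STANDARD INEQUALITIES

Let $F$ be a sequence of $n$ in-sample examples $z=(x,y)$, drawn i.i.d. from a distribution $D$ with inputs in any measurable space and labels in $\{0,1\}$. Write $D(y|x)$ for the conditional probability of a label, and $E_x$ for expectation over a fresh input. Unlabeled inputs are drawn i.i.d. from the input distribution, independently of $F$.

A *learning algorithm* $A$ is any measurable map from sequences of $n$ examples to classifiers. It may depend on the order of the examples. If it is randomized, fix its seed. Let $p(g)=Pr\{g(x)\ne y\}$ be the out-of-sample error rate of a classifier $g$. The full classifier is $g^*=A(F)$, and our target is

$$p^*=p(g^*).$$

An *estimate* may use $F$, unlabeled inputs, coin flips, and calls to $A$ on training sets of its choice. It may not depend on $D$ in any other way.

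Let $V$ be the last $m$ examples of $F$. A *baseline* $b$ is any classifier computed from $F-V$, such as a holdout classifier or a constant. Let $p_B=E_x\min_y D(y|x)$ be the Bayes error rate, and define

$$\gamma=\max\left\{p_B,\ \left|\tfrac12-p(b)\right|\right\}\in\left[0,\tfrac12\right]. \tag{1}$$

We use four standard facts.

- *Pinsker's inequality.* Distributions $P,P'$ on $\{0,1\}$ satisfy $|P(1)-P'(1)|\le\sqrt{\mathrm{KL}(P\|P')/2}$.
- *The minimax theorem* [19]. If a continuous function on a product of compact convex subsets of Euclidean spaces is convex in its first argument and linear in its second, then its min-max equals its max-min.
- *Hoeffding's inequality* [20]. The mean of $m$ i.i.d. variables in $[0,1]$ is within $\sqrt{\ln(2/\delta)/(2m)}$ of its expectation with probability at least $1-\delta$.
- *Projection.* Let $Y$ be a function of i.i.d. variables that is symmetric in $k$ of them, $z_1,\dots,z_k$, and let $f(\zeta)=E\{Y|z_1=\zeta\}-EY$. Then

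$$E f(z_1)^2\le EY^2/k. \tag{2}$$

To verify (2), expand $0\le E(Y-\sum_i f(z_i))^2=EY^2-k\,Ef(z_1)^2$.

## III. RESULTS

The main result applies to every algorithm and every distribution, through the weight $\gamma$.

**Theorem 1.** *Let $16\le m\le n$. For every learning algorithm $A$ and every rule for computing the baseline, there is an estimate $\hat p\in[0,1]$ that uses $m^2$ unlabeled inputs and at most $(4m^2)^m$ calls to $A$, such that for every $D$,*

$$E\left\{\gamma\,(\hat p-p^*)^2\right\}\le\epsilon_m\equiv\frac{6000}{\sqrt{\ln\ln m}}. \tag{3}$$

For example, take $b\equiv0$. Then the mean squared error is at most $\epsilon_m/\tau$ for all distributions with $p_B\ge\tau$, and for all distributions with $|Pr\{y=1\}-\frac12|\ge\tau$. The estimate does not need to know $\tau$.

The theorem yields a PAC bound whose validity requires no assumption beyond i.i.d. sampling.

**Corollary 2.** *In the setting of Theorem 1, let $0<\delta<1$, let $\hat p_V(b)$ be the error rate of $b$ on $V$, and let*

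$$\hat\gamma=\left|\tfrac12-\hat p_V(b)\right|-\sqrt{\frac{\ln(4/\delta)}{2m}}.$$

*Set $\epsilon=\min\{1,\sqrt{2\epsilon_m/(\delta\hat\gamma)}\}$ if $\hat\gamma>0$, and $\epsilon=1$ otherwise. Then for every $D$,*

$$Pr\{|\hat p-p^*|>\epsilon\}\le\delta.$$

*For fixed $\delta$ and $\tau>0$, the expected range satisfies $E\epsilon\le Pr\{|\frac12-p(b)|<\tau\}+o(1)$ as $m\to\infty$, uniformly in $n$, $A$, and $D$.*

Theorem 1 establishes what is possible, but its bound is vacuous at practical sample sizes. A stronger assumption gives a polynomial rate and an efficient method. Suppose we can draw artificial examples, independently of $F$, from a *source* $G$ that has a density $h$ with respect to $D$. Let $\chi^2=E_{z\sim D}(h(z)-1)^2$.

**Theorem 3.** *For every $A$ and every integer $r\ge1$, the method paddedEstimate below uses fewer than $r$ retrainings, fewer than $r$ draws from $G$, and fewer than $2r$ unlabeled inputs. It satisfies*

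$$E(\hat p-p^*)^2\le\frac1{\sqrt r}+\sqrt{\frac{r\chi^2}{n}}. \tag{4}$$

The source need not resemble $D$ closely. If both labels have probability at least $\tau$ at every input, then labeling an unlabeled input by a coin flip gives $\chi^2\le1/(2\tau)$. Taking $r=\lceil\sqrt{n\tau}\rceil$ then gives mean squared error $O((n\tau)^{-1/4})$. More generally, suppose a known label has probability at least $\tau$ throughout a known region of probability $\alpha$. Attaching that label to an unlabeled input from the region gives $\chi^2\le1/(\alpha\tau)$.

### Proof of Theorem 1

Most of the work concerns a Bayesian problem with finitely many inputs. We remove the prior and the finiteness at the end.

**The Bayesian problem.** Let the inputs be uniform on a finite set, and fix a classifier $b$. Draw the label probabilities $D(y|x)$ from a prior with finite support. Given $D$, draw examples $z,z_1,z_2,\dots$ i.i.d. from $D$. Let $g^*$ be any classifier determined by $z_1,\dots,z_m$. Later examples are used only in the analysis.

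For any label probabilities $P(y|x)$ and any function $\phi(x,y)$, write

$$P(z)=P(y|x),\qquad P[\phi]=E_x\sum_yP(y|x)\phi(x,y).$$

Define the posterior predictor, its log loss, and the learning curve:

$$P_s(y|x)=E\{D(y|x)\mid z_1,\dots,z_s\},\qquad\lambda_s=-\ln P_s(z),\qquad H_s=E\lambda_s.$$

Almost surely, $P_s$ is positive on the support of $D$.

**Lemma 4.** *The curve $H_s$ is nonincreasing and lies in $[0,\ln2]$, and $E\lambda_s^2\le2$. Let $s<t$, let $\kappa=H_s-H_t$, and let $\phi$ be a function with values in $[-1,1]$ determined by $z_1,\dots,z_s$. Then*

$$E|\lambda_s-\lambda_t|\le3\sqrt\kappa, \tag{5}$$

$$E(D[\phi]-P_t[\phi])^2\le\frac1{t-s}, \tag{6}$$

$$E|D[\phi]-P_s[\phi]|\le\frac1{\sqrt{t-s}}+\sqrt{2\kappa}. \tag{7}$$

**Proof of Lemma 4.** Given $x$ and $z_1,\dots,z_s$, the label $y$ has distribution $P_s(\cdot|x)$. So $H_s$ is a conditional entropy of one bit. Since $q\ln^2q\le4/e^2<1$ on $[0,1]$, we have $E\lambda_s^2\le2$. Also

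$$\kappa=E\,\mathrm{KL}(P_t(\cdot|x)\,\|\,P_s(\cdot|x))\ge0,$$

so Pinsker's and Jensen's inequalities give

$$E|P_t(1|x)-P_s(1|x)|\le\sqrt{\kappa/2}. \tag{8}$$

Inequality (5) is a classical consequence. From $\ln a\le a-1$,

$$E(\lambda_t-\lambda_s)_+\le E\sum_y(P_s(y|x)-P_t(y|x))_+\le\sqrt{\kappa/2}.$$

Hence $E|\lambda_s-\lambda_t|=\kappa+2E(\lambda_t-\lambda_s)_+\le\kappa+\sqrt{2\kappa}\le3\sqrt\kappa$.

The quantity $P_t[\phi]$ is the posterior mean of $D[\phi]$ given $z_1,\dots,z_t$. Its mean squared error is therefore at most that of the empirical mean of $\phi$ over $z_{s+1},\dots,z_t$. This proves (6). Combining (6) with (8) proves (7). ∎

Fix an integer $L\ge2$ with $L^4\le m$, and mark four sample sizes around $m$:

$$s_0=m-L^4,\qquad s_1=m-L,\qquad s_2=m+L,\qquad s_3=m+2L+L^4.$$

Let

$$\kappa_L=(H_{s_0}-H_{s_1})+(H_{s_2}-H_{s_3})$$

be the total drop of the curve on the two long intervals beside the short interval $[s_1,s_2]$. The next lemma says that, if $\kappa_L$ is small, then crossing the short interval changes the log loss by nearly the same amount at all examples.

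**Lemma 5.** *There is a random number $\iota$, determined by $D$ and $z_1,\dots,z_{s_0}$, such that*

$$E\left|\ln\frac{P_{s_2}(z)}{P_{s_0}(z)}-\iota\right|\le9\sqrt{\kappa_L}+\frac4L. \tag{9}$$

**Proof of Lemma 5.** Let $\mathcal G$ denote the information $(D,z_1,\dots,z_{s_0})$, and let $\psi_s(z)=E\{\lambda_s|\mathcal G,z\}$. For a list of examples, let $Q(\cdot)$ be the prior probability of its labels given its inputs. With $S=(z_1,\dots,z_s)$, we have $P_s(z)=Q(S,z)/Q(S)$. This gives the inclusion and exclusion formula

$$\lambda_s-\lambda_{s+1}=\ln Q(S,z_{s+1},z)-\ln Q(S,z_{s+1})-\ln Q(S,z)+\ln Q(S). \tag{10}$$

The right side is symmetric in the test example $z$ and the training example $z_{s+1}$. Let $s_1\le s<s_2$. Exchanging these two examples, for each $\zeta$ in the support of $D$,

$$
\begin{aligned}
\psi_s(\zeta)-\psi_{s+1}(\zeta)&=E\{\lambda_s-\lambda_{s+1}\mid\mathcal G,z_{s+1}=\zeta\}\\
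&=E\{\lambda_s-\lambda_{s+1}\mid\mathcal G\}-f_s(\zeta),
\end{aligned}
$$

where

$$f_s(\zeta)=E\{\lambda_{s+1}\mid\mathcal G,z_{s+1}=\zeta\}-E\{\lambda_{s+1}\mid\mathcal G\}.$$

The second equality holds because $\lambda_s$ is independent of $z_{s+1}$ given $\mathcal G$.

Given $\mathcal G$, the loss $\lambda_{s+1}$ is symmetric in the i.i.d. examples $z_{s_0+1},\dots,z_{s+1}$. There are at least $L^4-L\ge L^4/2$ of them. Applying (2) conditionally and using $E\lambda_{s+1}^2\le2$ gives $E|f_s(z)|\le2/L^2$. Set $\iota=E\{\lambda_{s_1}-\lambda_{s_2}|\mathcal G\}$ and sum over the $2L$ values of $s$:

$$E|\psi_{s_1}(z)-\psi_{s_2}(z)-\iota|\le4/L. \tag{11}$$

It remains to remove the conditional expectations. The loss $\lambda_{s_0}$ is determined by $(\mathcal G,z)$, so Jensen's inequality and (5) give

$$E|\lambda_{s_0}-\psi_{s_1}(z)|\le E|\lambda_{s_0}-\lambda_{s_1}|\le3\sqrt{\kappa_L}. \tag{12}$$

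Let $\lambda'$ be the log loss at $z$ of the posterior predictor based on $z_1,\dots,z_{s_0}$ and $z_{s_2+1},\dots,z_{s_3}$. Since $s_3-s_2=s_2-s_0$, the losses $\lambda'$ and $\lambda_{s_2}$ are i.i.d. given $(\mathcal G,z)$. Moreover, $(\lambda',\lambda_{s_3})$ has the same distribution as $(\lambda_{s_2},\lambda_{s_3})$. Thus

$$E|\lambda_{s_2}-\psi_{s_2}(z)|\le E|\lambda_{s_2}-\lambda'|\le2E|\lambda_{s_2}-\lambda_{s_3}|\le6\sqrt{\kappa_L}. \tag{13}$$

The logarithm in (9) equals $\lambda_{s_0}-\lambda_{s_2}$, so (11), (12), and (13) prove the lemma. ∎

The next lemma is deterministic, and it relies on there being only two labels. It shows that, when $\gamma$ is positive, two calibrated predictors with a nearly constant ratio are nearly equal.

**Lemma 6.** *Fix $D$, a number $\iota$, and label probabilities $P,P'$ that are positive on the support of $D$. Define three functions:*

- *$\phi_1(x,y)$ is $+1$ for the label with $P'(y|x)>P(y|x)$, or for label $1$ in case of a tie, and is $-1$ for the other label.*
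- *$\phi_2(x,y)=2P(y|x)-1$.*
- *$\phi_3(x,y)$ is $+1$ if $b(x)=y$ and $-1$ otherwise.*

*Let $\rho=\ln(P'/P)$ and $d=E_x|P'(1|x)-P(1|x)|$, and let*

$$
\begin{aligned}
\Delta_0&=D[\,|\rho-\iota|\,], &\Delta_1&=|D[\phi_1]-P'[\phi_1]|,\\
\Delta_2&=|D[\phi_2]-P[\phi_2]|, &\Delta_3&=|D[\phi_3]-P[\phi_3]|.
\end{aligned}
$$

*Then*

$$\gamma d^2\le18\Delta_0+2\Delta_1+\Delta_2+\Delta_3. \tag{14}$$

**Proof of Lemma 6.** *Step 1: the labels are nearly deterministic unless $d$ is small.* Let $\sigma=1$ if $\iota\ge0$, and $\sigma=-1$ otherwise. Let $c$ be the classifier with $\phi_1(x,c(x))=\sigma$. If $y\ne c(x)$, then $\sigma\rho(x,y)\le0$, so $|\rho-\iota|\ge|\iota|$. Hence $|\iota|\,p(c)\le\Delta_0$.

The difference $|P'-P|$ is the same for both labels, and it is at most $|\rho|$. So $d=D[\,|P'-P|\,]\le|\iota|+\Delta_0$, and

$$d\,p(c)\le2\Delta_0. \tag{15}$$

Since $p_B\le p(c)$ and $d\le1$, this proves (14) with $p_B$ in place of $\gamma$.

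*Step 2: $P'$ is nearly certain and $P$ is nearly constant on the true labels.* We have

$$\sigma D[\phi_1]=1-2p(c),\qquad\sigma P'[\phi_1]=1-2E_x\{1-P'(c(x)|x)\}.$$

So $E_x\{1-P'(c(x)|x)\}\le p(c)+\Delta_1/2$. Allowing for the examples with $y\ne c(x)$ gives $D[1-P']\le2p(c)+\Delta_1/2$.

Let $q=\min\{1,e^{-\iota}\}$. Since $P=P'e^{-\rho}$, checking each sign of $\rho$ shows that $|P-\min\{1,e^{-\rho}\}|\le1-P'$. The map $a\mapsto\min\{1,e^{-a}\}$ is 1-Lipschitz. Therefore, with $v=2p(c)+\Delta_1/2+\Delta_0$,

$$D[1-P']\le v,\qquad D[\,|P-q|\,]\le v,\qquad d\,v\le5\Delta_0+\Delta_1/2. \tag{16}$$

The last inequality uses (15).

*Step 3: the constant is nearly one half.* Let $\theta=2q-1\in[-1,1]$, so that $D[\,|\phi_2-\theta|\,]\le2v$. Changing the label only changes the sign of $\phi_2$. It follows that

$$P[\phi_2]=D[\phi_2^2],\qquad|P[\phi_3]|\le D[\,|\phi_2|\,]. \tag{17}$$

Now $|D[\phi_2]-\theta|\le2v$ and $|D[\phi_2^2]-\theta^2|\le4v$. The first part of (17) therefore gives

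$$2|\theta|(1-q)=|\theta-\theta^2|\le\Delta_2+6v.$$

By (16), $d\le(1-q)+2v$. So $|\theta|d\le\Delta_2/2+5v$. The second part of (17) gives

$$|1-2p(b)|=|D[\phi_3]|\le\Delta_3+|\theta|+2v.$$

Multiplying by $d\le1$, we get $|1-2p(b)|\,d\le\Delta_3+\Delta_2/2+7v$. Multiply by $d$ again and use (16):

$$|1-2p(b)|\,d^2\le35\Delta_0+\tfrac72\Delta_1+\tfrac12\Delta_2+\Delta_3.$$

Dividing by two proves (14) with $|\frac12-p(b)|$ in place of $\gamma$. ∎

We can now solve the finite problem without a prior.

**Lemma 7.** *Let the inputs be uniform on a finite set, and let $m\ge16$. Fix a classifier $b$ and a map from sequences of $m$ examples to classifiers $g^*$. There is a function $\hat p$ of the $m$ examples, with values in $[0,1]$, such that for all label probabilities $D(y|x)$,*

$$E\{\gamma(\hat p-p^*)^2\}\le1300/\sqrt{\ln\ln m}. \tag{18}$$

**Proof of Lemma 7.** The claim is trivial for $m<2^{25}$. Otherwise let $K\ge1$ be the largest integer with $2^{5^{2K}}\le m$. Then $\ln\ln m<(2K+2)\ln5<7K$.

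First fix a prior with finite support. Consider $L=2^{5^j}$ for $j=K,\dots,2K-1$. Since $2L+L^4\le L^5$, the intervals $[s_0,s_1]$ and $[s_2,s_3]$ for these $K$ values of $L$ do not overlap. The learning curve drops by at most $\ln2$ in total. So one of these values has $\kappa_L\le1/K$, and it also has $L\ge K$.

Apply Lemma 6 with $P=P_{s_0}$, $P'=P_{s_2}$, and $\iota$ from Lemma 5. Lemma 5 bounds $E\Delta_0$. The function $\phi_1$ is determined by the first $s_2$ examples, and $\phi_2,\phi_3$ by the first $s_0$. So (7), applied on $[s_2,s_3]$ and on $[s_0,s_1]$, gives $E\Delta_i\le\frac32\sqrt{\kappa_L}+1/L$ for $i=1,2,3$. Therefore

$$E\{\gamma d^2\}\le168\sqrt{\kappa_L}+76/L.$$

Let $\phi^*(x,y)$ be the indicator of $g^*(x)\ne y$. Take $\hat p=P_{s_0}[\phi^*]$, which is a function of the first $m$ examples. Then $|\hat p-P_{s_2}[\phi^*]|\le d$. By (6), $E(p^*-P_{s_2}[\phi^*])^2\le1/L$. Since $\gamma\le\frac12$,

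$$E\{\gamma(\hat p-p^*)^2\}\le2E\{\gamma d^2\}+\frac1L\le\frac{489}{\sqrt K}\le\frac{1300}{\sqrt{\ln\ln m}}.$$

Thus, for every finitely supported prior, some estimate satisfies (18) on average over that prior.

There are finitely many possible samples, so the estimates form a compact cube. For each $D$, the left side of (18) is a continuous convex function on this cube. By the minimax theorem, for every finite set of distributions, a single estimate satisfies (18) for all of them. The closed sets of estimates that satisfy (18), one for each $D$, thus have the finite intersection property. By compactness they have a common point. ∎

**Reduction to finitely many inputs.** The following method produces the estimate of Theorem 1.

**poolEstimate**

1. Let $N=m+m^2$. List the inputs of $V$ and the $m^2$ unlabeled inputs in uniformly random order as $W=(w_1,\dots,w_N)$. Let $J_1,\dots,J_m$ be the positions of the inputs of $V$, and let $y_1,\dots,y_m$ be their labels.
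2. Form a problem with inputs uniform on $\{1,\dots,N\}$. Its baseline is $j\mapsto b(w_j)$. Its algorithm takes examples $(j_i,y_i')_{i\le m}$, runs $A$ on $F-V$ followed by $(w_{j_i},y_i')_{i\le m}$, and evaluates the resulting classifier on $W$.
3. Tabulate this algorithm, using $(2N)^m\le(4m^2)^m$ calls to $A$.
4. Return the estimate of Lemma 7 for this table and baseline, evaluated at $(J_i,y_i)_{i\le m}$.

There are finitely many possible tables and baselines in Step 4, so one estimate can be fixed in advance for each.

Let $D_W$ be the distribution for the finite problem with label probabilities $D(y|w_j)$. Let $\gamma_W$ be its weight (1), and let $p_W$ be the error rate of $g^*$ under $D_W$.

Condition on $F-V$ and $W$. The sequence $(J_i,y_i)_{i\le m}$ is distributed as an i.i.d. sample from $D_W$, conditioned on having distinct inputs. That event has probability at least $1-m^2/(2N)\ge\frac12$. So Lemma 7 gives

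$$E\{\gamma_W(\hat p-p_W)^2\}\le2600/\sqrt{\ln\ln m}.$$

Given $F-V$, the Bayes error rate and the baseline's error rate under $D_W$ are means of $N$ i.i.d. terms in $[0,1]$, with expectations $p_B$ and $p(b)$. Hence $E|\gamma-\gamma_W|\le1/\sqrt N\le1/m$.

Given $F$, the $m^2$ terms of $p_W$ that come from unlabeled inputs are i.i.d. in $[0,1]$ with expectation $p^*$. The other $m$ terms shift the mean by at most $1/m$. Hence $E(p_W-p^*)^2\le3/m^2$. Finally,

$$\gamma(\hat p-p^*)^2\le|\gamma-\gamma_W|+2\gamma_W(\hat p-p_W)^2+(p_W-p^*)^2.$$

Taking expectations proves (3) and completes the proof of Theorem 1. ∎

### Proof of Corollary 2

The baseline is independent of $V$. By Hoeffding's inequality, $\hat\gamma\le\gamma$ with probability at least $1-\delta/2$. By Markov's inequality and (3), $\gamma(\hat p-p^*)^2\le2\epsilon_m/\delta$ with probability at least $1-\delta/2$. Together these events imply $|\hat p-p^*|\le\epsilon$.

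Given any baseline with $|\frac12-p(b)|\ge\tau$, Hoeffding's inequality shows that $\hat\gamma\ge\tau/2$ with probability $1-o(1)$. On that event, $\epsilon\le\sqrt{4\epsilon_m/(\delta\tau)}=o(1)$. ∎

### Proof of Theorem 3

In this proof, code labels and predictions as $\pm1$. The method replaces each withheld example by an artificial one, so that the algorithm always receives $n$ examples.

**paddedEstimate**

1. Set $a=1/(2\sqrt r)$ and $F_0=F$. Draw $j$ uniformly from $\{0,\dots,r-1\}$.
2. For $i=1,\dots,j$:
   - Choose a uniformly random position in $F_{i-1}$, and call the example there $(x_i,y_i)$.
   - Replace it by a fresh draw from $G$ to form $F_i$, and set $g_i=A(F_i)$.
3. Set $f\equiv0$. For $i=j,\dots,1$:
   - Take a fresh unlabeled input $x'$, and set $B=y_ig_i(x_i)-f(x')g_i(x')$.
   - Replace the function $f$ by $f+aBg_i$, clipped pointwise to $[-1,1]$.
4. Return the mean of $\frac12(1-f(x)g^*(x))$ over $r$ fresh unlabeled inputs.

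Let $\eta(x)=E\{y|x\}$ and $\langle f,g\rangle=E_xf(x)g(x)$. Every classifier $g$ has $\|g\|=1$ and $p(g)=\frac12(1-\langle\eta,g\rangle)$. Let $f_j(F)$ be the random function produced by Steps 2 and 3 for a given $j$. Define

$$\Phi_j=E\|f_j(F)-\eta\|^2,\qquad R_j=E\langle f_j(F)-\eta,A(F)\rangle^2.$$

The function $f_{j+1}(F)$ results from one update of $f=f_j(F_1)$, using $g=A(F_1)$ and $(x_1,y_1)$. This example has distribution $D$ and is independent of $(f,g)$. So $E\{B|f,g\}=\langle\eta-f,g\rangle$. Also $|B|\le2$, and clipping does not increase the distance to $\eta$. Expanding the square gives

$$\Phi_{j+1}\le E\Psi_j(F_1)+4a^2,$$

where, for a fixed sample $F'$,

$$\Psi_j(F')=E\left\{\|f_j(F')-\eta\|^2-2a\langle f_j(F')-\eta,A(F')\rangle^2\right\}.$$

Since $2a\le1$, we have $0\le\Psi_j\le4$.

The sample $F_1$ has density $\frac1n\sum_ih(z_i)$ with respect to $D^n$. This density has mean one and variance $\chi^2/n$. So the total variation distance between the distributions of $F_1$ and $F$ is at most $\frac12\sqrt{\chi^2/n}$. Replacing $F_1$ by $F$,

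$$\Phi_{j+1}\le\Phi_j-2aR_j+4a^2+2\sqrt{\chi^2/n}.$$

Sum over $j<r$, using $\Phi_0\le1$ and $\Phi_r\ge0$:

$$\frac1r\sum_{j<r}R_j\le\frac1{2ar}+2a+\frac1a\sqrt{\frac{\chi^2}n}=\frac2{\sqrt r}+2\sqrt{\frac{r\chi^2}n}.$$

Given $f$ and $g^*$, the estimate in Step 4 has bias $\frac12\langle\eta-f,g^*\rangle$ and variance at most $1/(4r)$. Its mean squared error is therefore at most one quarter of the last display plus $1/(4r)$. This proves (4). ∎

## IV. LOWER BOUNDS

The following constructions adapt the linear-function example of [10].

**Theorem 8.** *Let $n\ge1$.*

*(a) For each $\alpha\in[0,\frac12]$, there are an algorithm and a family of distributions, with a common input distribution and Bayes error rate $\alpha/4$, such that every estimate has*

$$Pr\left\{|\hat p-p^*|\ge\tfrac18\right\}\ge\frac1{22(1+\sqrt{n\alpha})}$$

*for some member of the family. This holds even if the input distribution is known. If $\alpha>0$, it also holds with a known source that has $\chi^2=1/\alpha-1$ for every member.*

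*(b) There are an algorithm and a family of distributions, with noise rate $\frac14$ at every input, such that every estimate using $u$ unlabeled inputs has $Pr\{|\hat p-p^*|\ge\frac18\}\ge2^{-u-2}$ for some member.*

Setting $\alpha=0$ shows that the weight $\gamma$ cannot be removed from Theorem 1. Setting $\alpha=\frac12$ rules out exponentially small failure probabilities, and mean squared error $o(n^{-1/2})$, in the settings of both Theorem 1 and Theorem 3. Together with Theorem 3, part (a) also gives a sharp threshold. For distributions equipped with a source having $\chi^2\le C_n$, all algorithms admit uniformly consistent estimates if and only if $C_n=o(n)$.

**Proof.** Note that $k$ uniform vectors in $\mathbb F_2^{k+1}$ are linearly independent with probability $\prod_{i=2}^{k+1}(1-2^{-i})\ge\frac12$.

(a) Let $k$ be a most likely value of a Binomial$(n,1-\alpha)$ variable. By Chebyshev's inequality, an interval of length $4\sqrt{n\alpha}$ carries probability at least $\frac34$. So $k$ has probability at least $3/(4+16\sqrt{n\alpha})$.

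An input is $(t,v)$, where $t=0$ with probability $\alpha$ and $t=1$ otherwise, and $v$ is independently uniform in $\mathbb F_2^{k+1}$. If $t=0$, the label is $1$ with probability $\frac14$. If $t=1$, the label is $\omega\cdot v$, where $\omega\in\mathbb F_2^{k+1}$ indexes the family. The source is the distribution conditioned on $t=0$, which does not depend on $\omega$.

The algorithm selects the first $\hat\omega$, in a fixed order, that fits the examples with $t=1$, or zero if none fits. It predicts $0$ when $t=0$ and $\hat\omega\cdot v$ when $t=1$.

Draw $\omega$ uniformly. With probability at least $3/(8+32\sqrt{n\alpha})$, exactly $k$ examples have $t=1$ and their vectors are independent. In that case two values of $\omega$ fit the data, and they are equally likely given everything the estimate sees. They give error rates $\alpha/4$ and $\alpha/4+(1-\alpha)/2$, which differ by at least $\frac14$. Any estimate is at least $\frac18$ away from one of them. So the failure probability, averaged over $\omega$, is at least $3/(16+64\sqrt{n\alpha})$, which proves (a).

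(b) Let the input be $(v,\omega\cdot v)$, with $v$ uniform in $\mathbb F_2^{n+1}$. Let the label be $1$ with probability $\frac14$, independently of the input. The algorithm selects the first $\hat\omega$ that fits the in-sample inputs, or zero if none fits. It predicts $0$ at $(v,t)$ if and only if $t=\hat\omega\cdot v$. Its error rate is $\frac14$ if $\hat\omega=\omega$, and $\frac12$ otherwise.

Draw $\omega$ uniformly. With probability at least $2^{-u-1}$, exactly two values fit $F$ and both also fit the unlabeled inputs. These two values are then equally likely, and the argument ends as in (a). ∎

## V. DISCUSSION

The rates are not settled. For fixed $\tau$, the best worst-case mean squared error lies between orders $n^{-1/2}$ and $(\ln\ln n)^{-1/2}$ in the setting of Theorem 1. With a source of bounded $\chi^2$, it lies between orders $n^{-1/2}$ and $n^{-1/4}$. The double logarithm arises because Lemma 5 needs flat intervals polynomially longer than the interval between them. It would be useful to know whether a weak baseline alone gives a polynomial rate, and whether it does so with polynomially many retrainings.

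Theorem 1 does not extend to arbitrary label sets. With four labels, let the label of a uniform $v\in\mathbb F_2^{n+1}$ be $(\omega\cdot v,\xi)$, where $\xi$ is an independent bit equal to $1$ with probability $\frac14$. This problem is noisy, and a constant classifier beats random guessing. Yet the argument of Theorem 8 shows that the error rate of the classifier $(\hat\omega\cdot v,0)$ cannot be estimated consistently. Lemma 5 holds for any fixed number of labels, with different constants, so an extension would require a replacement for Lemma 6.

Finally, the network classifiers proposed for study in [1] have unlabeled nodes in abundance, and our proofs make no use of locality. They do use independence of the examples, through Inequality (2). Finding a substitute for that step when nodes are dependent is open.
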